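# Optimally Stable Tangent Gaussian Sampling for Differentially Private Riemannian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) Riemannian optimization draws tangent Gaussian noise by turning a random seed into a tangent vector, for example by transporting it from a reference point. We ask how much this vector must change when the seed is kept and the base point moves. The answer is a mean-square Lipschitz constant, which is also the sharp coefficient in the error of private aggregation with cancelling noise. On $d$-dimensional hyperbolic space, the best constant over all samplers is exactly $(d-3+\sqrt{9d^2-14d+9})/(2d)$, and we construct a sampler that attains it. Transport from a reference point has constant 2, whereas every isometry-invariant or projection-based sampler has constant at least $d-1$. Transport is also optimal up to an additive $5/8$ on affine-invariant positive definite matrices, and up to a factor of 20 on every symmetric Hadamard manifold. On spheres, Grassmann manifolds and tall Stiefel manifolds it is in general infinitely unstable, and we give exactly optimal replacements.

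## 1 Introduction

Differential privacy (Dwork et al., 2006) is commonly enforced in optimization by adding Gaussian noise to gradients. When the parameter lies on a Riemannian manifold, this noise is drawn from the tangent Gaussian distribution at the current iterate (Han et al., 2024).

Utpala et al. (2023) made this step fast. They draw one Gaussian vector at a convenient reference point and carry it to the iterate by a linear isometry. On embedded manifolds, one can instead project an ambient Gaussian onto the tangent space (Pautrel et al., 2026). At a single base point all correct samplers have the same law, so they have been compared by running time.

However, the seed of Utpala et al. (2023) is drawn without knowing the iterate. It therefore defines a noise vector at every point at once, and different samplers define very different random vector fields. The difference matters as soon as one seed is used at two points. For instance, clients who add cancelling noise at slightly different local iterates obtain cancellation only to the extent that the field is parallel. Curvature rules out an exactly parallel field. This raises the following question.

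*How stable can a tangent Gaussian sampler be, and does a reference point help or hurt?*

Our contributions are as follows.

1. **Hyperbolic space.** We find the optimal stability constant in every dimension. It is attained by a new sampler that is strictly more stable than both transport and projection.
2. **Other manifolds.** We treat all the other geometries of Utpala et al. (2023); see Table 1. The lower bounds hold for arbitrary samplers, including nonlinear ones with unlimited randomness.
3. **Private aggregation.** We show that the stability constant gives the sharp error bound for noise cancellation between clients at different points. In this constant, a reference point gains a factor of at least $(d-1)/2$ over invariant samplers on hyperbolic space, and $m/4$ on $m\times m$ symmetric positive definite (SPD) matrices.

**Organization.** Section 2 fixes notation and reviews earlier work. Section 3 defines stability and gives two general bounds, and Section 4 treats the individual manifolds. Section 5 applies the results to private aggregation, and Section 6 lists what remains open. Proofs are in the appendices.

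## 2 Preliminaries and related work

**Riemannian geometry.** Throughout, $\mathcal M$ is a connected Riemannian manifold of dimension $d$. We write $\nabla$ for its Levi-Civita connection and $\mathrm{PT}_\gamma$ for parallel transport along a curve $\gamma$. Transport along a minimizing geodesic is denoted $\mathrm{PT}^{w\to w'}$. A symmetric Hadamard manifold is a product of a Euclidean space and irreducible symmetric spaces of noncompact type (Helgason, 1978). We use the two spectral quantities

$$\beta_{\rm fun}=\inf_\phi\frac{\int\|\nabla\phi\|^2}{\int\phi^2},\qquad \beta_{\rm vec}=\inf_Y\frac{\int\|\nabla Y\|_{\rm F}^2}{\int\|Y\|^2},$$

where $\phi$ and $Y$ range over nonzero compactly supported smooth functions and vector fields.

**Differential privacy on Riemannian manifolds.** A random tangent vector has law $\mathcal N_w(0,\sigma^2)$ if its coordinates in an orthonormal basis of $T_w\mathcal M$ are independent $\mathcal N(0,\sigma^2)$ variables. Adding it to a query of sensitivity $\Delta$ gives $(\lambda,\lambda\Delta^2/2\sigma^2)$-Rényi DP (RDP) for every $\lambda>1$ (Mironov, 2017; Han et al., 2024). Noise that cancels across clients is well studied in Euclidean space (Imtiaz et al., 2019; Allouah et al., 2024).

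**Gaussian vector fields.** The transport sampler on hyperbolic space already appears in the wrapped normal distribution of Nagano et al. (2019). Hutchinson et al. (2021) construct Gaussian vector fields by projection, and Robert-Nicoud et al. (2024) construct them from eigenfields of the Hodge Laplacian.

The closest framework to ours is that of Elworthy et al. (1999). They associate a connection to a Gaussian field, compute its curvature, and show that gradient fields give the Levi-Civita connection. We use these ideas in Theorem 9. Covariant derivatives of noise fields also enter contraction criteria for diffusions (Wu, 2026). We know of no work that minimizes this derivative over all fields with tangent Gaussian marginals.

**Related extremal problems.** Our question is a geometric analogue of correlated sampling (Bavarian et al., 2020). The energy of a single vector field on a compact manifold has been studied under a unit-length constraint (Wiegmink, 1995) and an $L^2$ constraint (Nunes & Ripoll, 2016). Our values for the sphere and the Grassmann manifold follow quickly from known spectra. The exact hyperbolic and Stiefel values require more than the bottom of a spectrum.

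## 3 Stability of tangent Gaussian samplers

We normalize the noise scale to $\sigma=1$.

**Definition 1 (Sampler).** *A sampler is a family $\xi=(\xi(w))_{w\in\mathcal M}$ of random tangent vectors on a common probability space, the seed, such that $\xi(w)\sim\mathcal N_w(0,1)$ for every $w$.*

**Definition 2 (Stability constant).** *The constant $\Lambda(\xi)\in[0,\infty]$ is the smallest $\Lambda$ such that, for every piecewise smooth curve $\gamma:[0,1]\to\mathcal M$,*

$$\mathbb E\,\|\xi(\gamma(1))-\mathrm{PT}_\gamma\,\xi(\gamma(0))\|^2\le\Lambda\,\mathrm{length}(\gamma)^2.\tag{1}$$

*We write $\Lambda^*(\mathcal M)=\inf_\xi\Lambda(\xi)$.*

**Remark 1.** It suffices to check (1) on short geodesics, by Minkowski's inequality and polygonal approximation. Our lower bounds use only $\mathbb E[\xi(w)\otimes\xi(w)]=I$, so they also cover non-Gaussian isotropic noise.

The *transport sampler* is $\xi^{\rm tr}(w)=\mathrm{PT}^{\widehat w\to w}a$, where $\widehat w$ is a reference point and $a\sim\mathcal N_{\widehat w}(0,1)$. The *projection sampler* of an isometric embedding is the tangential part of an ambient standard Gaussian.

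**Lemma 1.** *Every manifold satisfies $\Lambda^*(\mathcal M)\ge\beta_{\rm vec}-\beta_{\rm fun}$.*

The transport sampler uses only $d$ scalar Gaussians, and one might expect it to degrade without bound far from $\widehat w$. On a large class of manifolds it is nearly optimal.

**Theorem 2.** *On every symmetric Hadamard manifold, $\Lambda(\xi^{\rm tr})$ is finite and $\Lambda(\xi^{\rm tr})\le20\,\Lambda^*(\mathcal M)$.*

## 4 Optimal samplers for different manifolds

Table 1: Stability constants. The second column refers to the isometric transports of Utpala et al. (2023). See Remark 3 for the entries marked †.

| Manifold | Transport | Optimum $\Lambda^*$ | Optimal sampler |
|---|---|---|---|
| SPD, Affine-Invariant | $(m+2)/4$ | in $[\frac m4-\frac18,\frac m4+\frac12]$ | transport, up to $5/8$ |
| SPD, Bures-Wasserstein | $\infty$ | $\infty$ | none is stable |
| SPD, Log-Euclidean | $0$ | $0$ | transport |
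| Hyperbolic | $2$ | $\frac{d-3+\sqrt{9d^2-14d+9}}{2d}$ | Algorithm 1 |
| Sphere, $d\ge2$ | $\infty$ | $1$ | projection |
| Grassmann | $\infty$† | $m-2$ | infinitesimal rotation |
| Stiefel, $m\ge2r+1$ | $\infty$† | $(r+1)/2$ | projection |

### 4.1 SPD manifold

The Affine-Invariant metric on $\mathrm{SPD}(m)$ is $\mathrm{Tr}(W^{-1}UW^{-1}V)$. Transport from the identity gives $\xi^{\rm tr}(W)=W^{1/2}AW^{1/2}$, where $A$ is a standard Gaussian in the space of symmetric matrices.

**Theorem 3.** *Let $m\ge2$. Under the Affine-Invariant metric,*

$$\frac m4-\frac18\le\Lambda^*(\mathrm{SPD}(m))\le\Lambda(\xi^{\rm tr})=\frac m4+\frac12.$$

*Under the Log-Euclidean metric $\Lambda^*=0$, and under the Bures-Wasserstein metric $\Lambda^*=\infty$.*

### 4.2 Hyperbolic

Let $\mathbb H^d$ be hyperbolic space of curvature $-1$, with $d\ge2$, and put $k=d-1$. Stability is intrinsic, so the next result covers both the Poincaré ball and the Lorentz hyperboloid.

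**Theorem 4.** *On $\mathbb H^d$ we have $\Lambda(\xi^{\rm tr})=2$ and*

$$\Lambda^*(\mathbb H^d)=\Lambda_d:=\frac{d-3+\sqrt{9d^2-14d+9}}{2d}.$$

*The infimum is attained by Algorithm 1.*

We describe the optimal sampler in the half-space model $\{(x,y):x\in\mathbb R^k,\ y>0\}$, with orthonormal frame $X_0=y\partial_y$ and $X_i=y\partial_{x_i}$ for $1\le i\le k$. Set

$$b=\Lambda_d,\qquad c=\frac{2k}{k+bd},\qquad\nu=\frac{1+b-b/k}2,$$

$$f(z)=-Cz^{\nu+b/k}K_{\nu-1}(z),\qquad g(z)=Cz^{\nu+b/k}K_\nu(z).$$

Here $K_\nu$ is the modified Bessel function of the second kind, and $C>0$ is fixed by $\int_0^\infty f^2\,dz/z=1$. Profiles of this form also occur in the extension problem of Caffarelli & Silvestre (2007).

> **Algorithm 1: Optimally stable sampling on hyperbolic space**
>
> **Seed:** Gaussian white noise $\mathsf B$ on $(0,\infty)\times S^{k-1}\times[0,2\pi)$ with intensity $\frac{ds}s\,d\theta\,\frac{d\varphi}\pi$, where $d\theta$ is the uniform probability measure.
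>
> **Input:** Base point $w=(x,y)$.
>
> 1. Let $\Phi=cs\,\theta\cdot x+\varphi$.
> 2. Set $\xi_0=\int f(sy)\cos\Phi\,d\mathsf B$.
> 3. Set $\xi_j=-\int\theta_j\,g(sy)\sin\Phi\,d\mathsf B$ for $j=1,\dots,k$.
>
> **Output:** $\xi(w)=\sum_{a=0}^k\xi_aX_a$.

**Remark 2.** We have $\Lambda_2=(\sqrt{17}-1)/4\approx0.78$, $\Lambda_3=2/\sqrt3$, and $\Lambda_d=2-\frac8{3d}+O(d^{-2})$. Algorithm 1 has an infinite-dimensional seed, and we make no claim about its cost. In high dimension, the practical conclusion is that the $O(d)$-time transport sampler is within a factor $1+O(1/d)$ of the optimum.

### 4.3 Sphere and Grassmann manifolds

On these spaces Lemma 1 is sharp. The construction is the vector-field version of the eigenspace argument of Takahashi (1966).

**Claim 5.** *Let $\mathcal M$ be compact, and let a group of isometries act transitively on it with irreducible isotropy. Let $\kappa$ be its constant Ricci curvature and $\beta_1$ the first positive eigenvalue of its Laplacian on functions. Then*

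$$\Lambda^*(\mathcal M)=\min\{\kappa,\beta_1-\kappa\}.$$

*In particular:*

1. *On the unit sphere of dimension $d\ge2$, $\Lambda^*=1$. It is attained by $\xi(w)=(I-ww^T)a$ with $a\sim\mathcal N(0,I_{d+1})$.*
2. *On the Grassmann manifold $\mathrm{GR}(m,r)$ with metric $\mathrm{Tr}(U^TV)$, where $m\ge3$ and $1\le r<m$, $\Lambda^*=m-2$. It is attained by $\xi(W)=(I-WW^T)AW$, where $A$ is skew-symmetric with independent $\mathcal N(0,1)$ entries above the diagonal.*

A sampler on the Grassmann manifold is a function of the subspace, and may not depend on the basis $W$ that represents it.

### 4.4 Stiefel manifold

Let $\mathrm{ST}(m,r)=\{W\in\mathbb R^{m\times r}:W^TW=I\}$ carry the Euclidean metric. For $r\ge2$ its tangent space has two inequivalent parts, which the connection couples, so Claim 5 does not apply.

**Theorem 6.** *If $m\ge2r+1$, then $\Lambda^*(\mathrm{ST}(m,r))=(r+1)/2$. It is attained by $\xi(W)=A-W\,\mathrm{sym}(W^TA)$, where $A\in\mathbb R^{m\times r}$ is a standard Gaussian.*

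This sampler costs $O(mr^2)$ operations, the same order as transport.

**Remark 3.** An isometric transport with finite $\Lambda$ gives a continuous frame. Among real Grassmann manifolds, only the projective spaces of dimension 1, 3 and 7 have one (Trew & Zvengrowski, 1984). On the Stiefel manifold, the transport used by Utpala et al. (2023) relies on an orthonormal complement $W_\perp$ of $W$. A continuous choice of $W_\perp$ would frame the sphere $S^{m-r}$ obtained by moving only the last column. This is impossible unless $m-r\in\{1,3,7\}$ (Bott & Milnor, 1958). The entries marked † in Table 1 exclude these exceptional cases.

## 5 Private aggregation with cancelling noise

Suppose that client $i\in\{1,\dots,n\}$ holds a gradient $g_i\in T_{w_i}\mathcal M$. Changing one record changes only one of the $g_i$, by at most $\Delta$. The base points are treated as fixed and public, but the noise is dealt out before they are known.

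Let $\xi$ be a jointly Gaussian sampler, as all the samplers constructed above are. Let $\xi^{(0)},\dots,\xi^{(n)}$ be independent copies, hidden from the server. Following the Euclidean scheme of Imtiaz et al. (2019), client $i$ releases

$$\widetilde g_i=g_i+\sigma\Big(\xi^{(i)}-\frac1n\sum_{j=1}^n\xi^{(j)}+\frac1n\xi^{(0)}\Big)(w_i).\tag{2}$$

The server transports the releases to a point $\bar w$ and averages them.

### 5.1 Privacy guarantee

**Claim 7.** *The joint release $(\widetilde g_1,\dots,\widetilde g_n)$ is $(\lambda,\lambda\Delta^2/\sigma^2)$-RDP for every $\lambda>1$.*

### 5.2 Utility guarantee

**Theorem 8.** *If $\mathrm{dist}(w_i,\bar w)\le D$ for all $i$, then*

$$\mathbb E\,\Big\|\frac1n\sum_{i=1}^n\mathrm{PT}^{w_i\to\bar w}(\widetilde g_i-g_i)\Big\|^2\le\frac{\sigma^2}{n^2}\Big(d+(n-1)\Lambda(\xi)D^2\Big).$$

*For even $n$, no constant smaller than $\Lambda(\xi)$ makes this bound hold for all configurations.*

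Independent noise with the guarantee of Claim 7 has error $\sigma^2d/(2n)$. Cancellation keeps the error at $O(\sigma^2d/n^2)$, the order available to a trusted server, as long as $D^2\le d/(n\Lambda(\xi))$.

### 5.3 Discussion: reference point vs reference-free sampling

On a homogeneous space, a reference point may look like an arbitrary choice that a better sampler would avoid. Call a sampler *reference-free* if its two-point covariance is invariant under all isometries, or if it is the gradient of a random function. The second case contains every projection sampler, for every isometric embedding.

**Theorem 9.** *A reference-free sampler has $\Lambda(\xi)\ge d-1$ on $\mathbb H^d$, and $\Lambda(\xi)\ge m(m+2)/16$ on $\mathrm{SPD}(m)$ with the Affine-Invariant metric.*

On $\mathbb H^d$, the radius $\sqrt{d/(n\Lambda)}$ is therefore of order $\sqrt{d/n}$ for transport, and at most of order $1/\sqrt n$ for a reference-free sampler. On a compact homogeneous space, one can make any sampler invariant without increasing $\Lambda$, by applying a uniformly random isometry. Hyperbolic space has no uniformly random isometry, and Theorem 9 quantifies the cost of insisting on invariance there.

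## 6 Conclusion

Samplers with identical tangent Gaussian marginals can behave very differently when a seed is shared. Transport from a reference point is asymptotically optimal on hyperbolic space and on affine-invariant SPD matrices. On spheres and tall Stiefel manifolds projection is exactly optimal, and on Grassmann manifolds an infinitesimal rotation is. We have not closed the additive gap of $5/8$ in Theorem 3, treated Stiefel manifolds with $m\le2r$, or given an efficient implementation of Algorithm 1.

## A Details about derivatives, averages and representations

### A.1 Differentiating a sampler

Let $\mathcal H$ be the Hilbert space of square-integrable functions of the seed, and suppose that $\Lambda=\Lambda(\xi)<\infty$. The coordinates of $\xi$ in a smooth orthonormal frame are locally Lipschitz maps into a separable subspace of $\mathcal H$. By Rademacher's theorem for Hilbert-valued maps, they are differentiable almost everywhere, and (1) gives

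$$\mathbb E\|\nabla_v\xi\|^2\le\Lambda\|v\|^2.\tag{3}$$

The same reasoning applies to the restriction of $\xi$ to a submanifold. Conversely, if the coordinates are $C^1$ maps into $\mathcal H$, integration along curves shows that $\Lambda(\xi)$ is the best constant in (3).

Expanding in an orthonormal basis of the separable subspace expresses $\xi$ through countably many deterministic, locally Lipschitz vector fields. Summing over these fields transfers quadratic integral inequalities in a field and its first derivative to $\xi$, in expectation.

For smooth vector fields $U,V$ and locally Lipschitz maps $\phi,\psi$ into a Hilbert space, the following holds in the sense of distributions:

$$U\langle V\phi,\psi\rangle-V\langle U\phi,\psi\rangle=\langle[U,V]\phi,\psi\rangle+\langle V\phi,U\psi\rangle-\langle U\phi,V\psi\rangle.\tag{4}$$

For smooth maps this is the product rule. The general case follows by mollification, which converges locally in $H^1$.

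### A.2 Averaging on the half-space

The frame of Section 4.2 satisfies $[X_0,X_i]=X_i$ and $[X_i,X_j]=0$. Each $X_a$ is divergence-free for the measure $dx\,dy/y$, which we use in place of the Riemannian volume.

Fix a nonzero smooth $\chi\ge0$ supported in $[-1,1]^k\times[-1,0]$. Let $\chi_T$ be $\chi(x/T,(\log y)/T)$, normalized to have integral 1. Since $y\le1$ on its support,

$$\int|X_a\chi_T|\,\frac{dx\,dy}y=O(1/T).$$

For bounded measurable Hilbert-valued maps, define

$$(\phi,\psi)=\lim_T\int\chi_T\langle\phi,\psi\rangle\frac{dx\,dy}y,\qquad|\phi|^2=(\phi,\phi),$$

where the limit is taken along a fixed free ultrafilter on $\mathbb N$. This is a positive semidefinite symmetric bilinear form.

**Lemma 10.** *If $\phi,\psi$ are bounded and locally Lipschitz, with all $X_a\phi$ and $X_a\psi$ bounded, then*

$$(X_a\phi,\psi)=-(\phi,X_a\psi),\qquad([X_a,X_b]\phi,\psi)=(X_a\phi,X_b\psi)-(X_b\phi,X_a\psi).$$

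*Proof.* If $h$ is bounded, the distribution $X_ah$ tested against $\chi_T\,dx\,dy/y$ is $O(1/T)$. Apply this to $X_a\langle\phi,\psi\rangle$ and to the left side of (4). □

### A.3 Derivative of the transport sampler

Let $\mathcal M=G/K$ be a symmetric space with origin $\widehat w$ and Cartan decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Let $s(t)$ be a curve in $G$, and write $s^{-1}\dot s=v+Z$ with $v\in\mathfrak p$ and $Z\in\mathfrak k$. The curve $s\widehat w$ has velocity $s_*v$, and for $\eta(t)\in\mathfrak p$,

$$\frac D{dt}(s_*\eta)=s_*(\dot\eta+[Z,\eta]).\tag{5}$$

The transport sampler is $s_*a$ with $s=\exp H$ and $H\in\mathfrak p$. In this case $s^{-1}\dot s=\frac{1-e^{-\mathrm{ad}H}}{\mathrm{ad}H}\dot H$. Separating even and odd powers of $\mathrm{ad}H$ gives

$$Z=-\tanh(\tfrac12\mathrm{ad}H)\,v,\qquad\mathbb E\|\nabla_{s_*v}\xi^{\rm tr}\|^2=\|\mathrm{ad}Z|_{\mathfrak p}\|_{\rm F}^2.\tag{6}$$

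On $\mathbb H^d$, let $H=\ell u$ with $\|u\|=1$, and let $v_\perp$ be the part of $v$ orthogonal to $u$. Then $\mathrm{ad}Z|_{\mathfrak p}=\tanh(\ell/2)(v_\perp u^T-uv_\perp^T)$. Its squared norm is $2\tanh^2(\ell/2)\|v_\perp\|^2$, so $\Lambda(\xi^{\rm tr})=2$. On the sphere $\tanh$ is replaced by $\tan$, so $\Lambda(\xi^{\rm tr})=\infty$ for $d\ge2$.

### A.4 Representations of the orthogonal group

The irreducible representations $V_\mu$ of $O(m)$ are indexed by partitions $\mu$ whose first two columns have total length at most $m$. With $L_{ab}=e_ae_b^T-e_be_a^T$, the Casimir operator $C_m=-\sum_{a<b}L_{ab}^2$ acts on $V_\mu$ as

$$\sum_{(i,j)\in\mu}\big(m-1+2(j-i)\big),\tag{7}$$

where $(i,j)$ is the box in row $i$ and column $j$. The restriction of $V_\mu$ to $O(m-1)$ is multiplicity-free. It consists of the admissible partitions obtained by removing at most one box from each column of $\mu$ (Proctor, 1994).

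## B Proofs

In each lower bound we fix a sampler with $\Lambda=\Lambda(\xi)<\infty$.

### B.1 Proof of Lemma 1

Let $\phi$ be smooth and compactly supported. Since $\mathbb E\|\xi\|^2=d$ is constant, $\mathbb E\langle\nabla_v\xi,\xi\rangle=0$. Hence

$$d\beta_{\rm vec}\int\phi^2\le\int\mathbb E\|\nabla(\phi\xi)\|_{\rm F}^2=\int\phi^2\,\mathbb E\|\nabla\xi\|_{\rm F}^2+d\int\|\nabla\phi\|^2.$$

By (3), $\mathbb E\|\nabla\xi\|_{\rm F}^2\le d\Lambda$. Divide by $d\int\phi^2$ and take the infimum over $\phi$. □

### B.2 Proof of Theorem 2

On a product, $\Lambda(\xi^{\rm tr})$ is the maximum of its values on the factors. Restricting any sampler to a factor, and projecting onto the tangent bundle of that factor, does not increase $\Lambda$. The assertion is also invariant under scaling of the metric. We may therefore assume that $\mathcal M$ is irreducible of noncompact type, with the metric given by the Killing form $B$.

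Let $\vartheta$ be the Cartan involution. For the inner product $-B(\cdot,\vartheta\cdot)$, the operator $\mathrm{ad}H$ is symmetric and $\mathrm{ad}Z$ is skew. Thus (6) gives

$$\|\mathrm{ad}Z|_{\mathfrak p}\|_{\rm F}^2\le-B(Z,Z)=\|Z\|^2\le\|v\|^2,$$

and so $\Lambda(\xi^{\rm tr})\le1$.

For the lower bound, choose a longest restricted root $\alpha$. Choose an $\mathfrak{sl}_2$-triple $(h,e,e')$ with $e\in\mathfrak g_\alpha$ and $e'=-\vartheta e$. The eigenspaces $\mathfrak g(j)$ of $\mathrm{ad}\,h$ have $j\in\{0,\pm1,\pm2\}$. Put $N_j=\dim\mathfrak g(j)$.

If $N_1=0$, every root other than $\pm\alpha$ is orthogonal to $\alpha$. By irreducibility the root system is $\{\pm\alpha\}$, so $\mathcal M$ is real hyperbolic. Theorem 4, proved independently below, then applies, since $\Lambda_d>3/4$.

Suppose that $N_1>0$. Every nonzero $X\in\mathfrak g(2)=\mathfrak g_\alpha$ belongs to an $\mathfrak{sl}_2$-triple with the same $h$, so $\mathrm{ad}X$ is injective on $\mathfrak g(-1)$. For a fixed nonzero $Y\in\mathfrak g(-1)$, the map $X\mapsto[X,Y]$ therefore embeds $\mathfrak g(2)$ in $\mathfrak g(1)$. Hence $N_2\le N_1$.

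The module $\mathfrak g(1)\oplus\mathfrak g(-1)$ is a sum of two-dimensional representations, and $\vartheta$ exchanges its two summands. Its intersection $\mathfrak q$ with $\mathfrak p$ has dimension $N_1$. On $\mathfrak q$, the operator $J=\mathrm{ad}(e-e')$ is skew and satisfies $J^2=-I$.

Let $s(x,y)=\exp(xe)\exp(\frac12(\log y)h)$, and let $\eta(x,y)$ be the $\mathfrak q$-component of $s_*^{-1}\xi(s\widehat w)$. We have $s^{-1}X_0s=h/2$ and $s^{-1}X_1s=e$. The $\mathfrak p$-parts of both have squared norm $B(h,h)/4=N_1/2+2N_2$. By (3) and (5), in the notation of Appendix A.2,

$$(N_1+4N_2)\Lambda\ge|X_0\eta|^2+|X_1\eta+\tfrac12J\eta|^2.$$

Lemma 10 gives $(X_1\eta,J\eta)=2(X_0\eta,JX_1\eta)$. Completing the square, as for Landau levels on the hyperbolic plane (Comtet, 1987), shows that the right side equals

$$|X_0\eta+JX_1\eta|^2+N_1/4.$$

Thus $\Lambda\ge N_1/(4N_1+16N_2)\ge1/20$. □

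### B.3 Proof of Theorem 3

**Transport.** Write $W=ss^T$ with $s=\exp H$. An element $v\in\mathfrak p$ corresponds to the tangent vector $V=2v$ at the identity. In an eigenbasis of $H$, with eigenvalues $h_i$, formula (6) reads

$$Z_{ij}=-\tfrac12\tanh\big((h_i-h_j)/2\big)V_{ij}.$$

For skew $Z$, the identity $\mathbb E[A_{ij}A_{kl}]=\frac12(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$ gives $\mathbb E\|[Z,A]\|_{\rm F}^2=(m+2)\|Z\|_{\rm F}^2$. Taking the supremum over $H$ and unit $V$ gives $(m+2)/4$.

**Lower bound.** As in B.2, restrict to the factor $\{\det W=1\}=SL(m,\mathbb R)/SO(m)$. Its metric on $\mathfrak p$ is $4\,\mathrm{Tr}(XY)$, its roots have squared length $1/2$, and its Ricci curvature is $-m/4$. By the Bochner formula, $\nabla^*\nabla=\Delta_1+m/4$, where $\Delta_p$ is the Hodge Laplacian on $p$-forms.

We use the following consequence of Harish-Chandra's Plancherel theorem, read off from the heat trace formula of Olbrich (2002, Corollary 2.3). The bottom of the spectrum of $\Delta_p$ is

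$$\min_{P,\delta}\big(\|\rho_P\|^2-\delta(\Omega_M)\big).$$

Here $P=MAN$ ranges over cuspidal parabolic subgroups, $\rho_P$ is the half-sum of the roots of $N$, and $\Omega_M$ is the Casimir operator of $M$. The representation $\delta$ ranges over those discrete series of $M$ that share a $(K\cap M)$-type with $\bigwedge^p\mathfrak p$.

For $SL(m,\mathbb R)$, cuspidal parabolic subgroups have blocks of size 1 and 2. If $q$ blocks have size 2, the identity component of $M$ is $SL(2,\mathbb R)^q$. Moreover $\|\rho_P\|^2=\|\rho\|^2-q/8$, where $\rho$ is the half-sum of all positive roots.

A discrete series of $M$ has integer parameters $\ell_1,\dots,\ell_q\ge2$. Its weights under the $j$-th copy of $SO(2)$ have absolute value at least $\ell_j$, and its Casimir value is $\sum_j((\ell_j-1)^2-1)/8$. The quantity being minimized is therefore

$$\|\rho\|^2-\frac18\sum_{j=1}^q(\ell_j-1)^2.$$

For $p=0$ only $q=0$ occurs, so $\beta_{\rm fun}=\|\rho\|^2$. Every weight of $SO(2)^q$ on symmetric matrices has $\ell^1$-norm at most 2. For $p=1$, this forces either $q=0$, or $q=1$ and $\ell_1=2$. Hence $\beta_{\rm vec}\ge\|\rho\|^2-\frac18+\frac m4$, and Lemma 1 gives the bound.

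**The other two metrics.** The Log-Euclidean manifold is isometric to a Euclidean space, so $\Lambda(\xi^{\rm tr})=0$.

The map $W\mapsto tW$ multiplies the Bures-Wasserstein metric by $t$. Pushing a sampler forward and renormalizing therefore turns the constant $\Lambda$ into $\Lambda/t$, which shows that $\Lambda^*\in\{0,\infty\}$. For a loop $\gamma$, (1) gives

$$\|I-\mathrm{PT}_\gamma\|_{\rm F}^2\le\Lambda^*\,\mathrm{length}(\gamma)^2.$$

The metric is not flat for $m\ge2$ (Takatsu, 2011), so some loop has nontrivial holonomy. Thus $\Lambda^*\ne0$. □

### B.4 Proof of Theorem 4

The transport sampler was treated in Appendix A.3. Observe that $\Lambda_d$ is the unique positive root of $d\Lambda^2-(d-3)\Lambda-2k$, or equivalently the positive solution of

$$\Lambda=2-\frac{4\Lambda}{k+d\Lambda}.\tag{8}$$

The nonzero covariant derivatives of the frame are $\nabla_{X_i}X_j=\delta_{ij}X_0$ and $\nabla_{X_i}X_0=-X_i$. Here and below, $i,j$ range over $1,\dots,k$. For $\xi=\sum_a\xi_aX_a$,

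$$\nabla_{X_0}\xi=\sum_a(X_0\xi_a)X_a,\qquad\nabla_{X_i}\xi=(X_i\xi_0+\xi_i)X_0+\sum_j(X_i\xi_j-\delta_{ij}\xi_0)X_j.\tag{9}$$

**Lower bound.** By (3) and (9), Lemma 10 applies to the maps $\xi_a$. We have $(\xi_a,\xi_b)=\delta_{ab}$ and $(X_a\xi_b,\xi_b)=0$. Define

$$t=-\frac1k\sum_i(X_i\xi_0,\xi_i)=\frac1k\sum_i(X_i\xi_i,\xi_0),$$

$$P_i=X_i\xi_0+t\xi_i,\qquad Q=\sum_iX_i\xi_i-kt\,\xi_0,\qquad N=\sum_i|P_i|^2+|Q|^2.$$

By the choice of $t$, we have $\sum_i(P_i,\xi_i)=0$ and $(Q,\xi_0)=0$. In particular,

$$\sum_i|X_i\xi_0+\xi_i|^2=\sum_i|P_i|^2+k(1-t)^2.$$

The Cauchy-Schwarz inequality and Lemma 10, with $[X_i,X_j]=0$, give

$$\sum_{i,j}|X_i\xi_j|^2\ge\sum_{i,j}(X_i\xi_j,X_j\xi_i)=\Big|\sum_iX_i\xi_i\Big|^2=|Q|^2+k^2t^2.$$

Consequently,

$$\sum_{i,j}|X_i\xi_j-\delta_{ij}\xi_0|^2\ge|Q|^2+k^2t^2-2kt+k.$$

Applying (3) in the $k$ horizontal directions now yields

$$k\Lambda\ge N+k(2-4t+dt^2).\tag{10}$$

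Next apply Lemma 10 with $[X_0,X_i]=X_i$, $\phi=\xi_0$ and $\psi=\xi_i$, and sum over $i$:

$$-kt=\Big(X_0\xi_0,\sum_iX_i\xi_i\Big)-\sum_i(X_i\xi_0,X_0\xi_i)=(X_0\xi_0,Q)-\sum_i(P_i,X_0\xi_i).$$

By (3) in the vertical direction, $\sum_a|X_0\xi_a|^2\le\Lambda$. Cauchy-Schwarz therefore gives $k^2t^2\le\Lambda N$. If $\Lambda=0$, then $t=0$, which contradicts (10). So $\Lambda>0$, and

$$\Lambda\ge2-4t+\Big(d+\frac k\Lambda\Big)t^2.\tag{11}$$

The minimum of the right side over $t$ is $2-4\Lambda/(k+d\Lambda)$. Thus $d\Lambda^2-(d-3)\Lambda-2k\ge0$, and $\Lambda\ge\Lambda_d$.

**Upper bound.** The Bessel recurrences

$$K_\nu'=-K_{\nu-1}-\frac\nu zK_\nu,\qquad K_{\nu-1}'=-K_\nu+\frac{\nu-1}zK_{\nu-1}$$

give

$$zf'=zg+bf,\qquad zg'=zf+\frac bkg.\tag{12}$$

As $z\to0$, we have $g=O(z^{b/k})$ and $f=O(z^{\min\{b,\,1+b/k\}}|\log z|)$. Both functions decay exponentially at infinity. All the integrals below therefore converge, and all boundary terms vanish.

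Write $\mathcal I[h]=\int_0^\infty h(z)\,dz/z$, so that $\mathcal I[f^2]=1$. Since $\mathcal I[zff']=\mathcal I[zgg']=0$, (12) gives

$$\mathcal I[zfg]=-b,\qquad\mathcal I[g^2]=k.$$

Using (12) twice more,

$$\mathcal I[(zf')^2+(zg')^2]=\int_0^\infty z(fg)'\,dz=b,$$

$$\mathcal I[(zg)^2+(zf)^2]=\mathcal I\big[(zf'-bf)^2+(zg'-\tfrac bkg)^2\big]=b+b^2+\frac{b^2}k=\frac{2b}c.$$

Integration in $\varphi$ sends $\cos^2\Phi$ and $\sin^2\Phi$ to 1, and $\sin\Phi\cos\Phi$ to 0. Also $\int\theta_i\theta_j\,d\theta=\delta_{ij}/k$. The coordinates produced by Algorithm 1 are therefore independent standard Gaussians, so it is a sampler.

The decay of $f$ and $g$, together with (12), shows that these coordinates are $C^1$ maps into $\mathcal H$. With $z=sy$, the components in (9) have the following white-noise kernels:

$$X_0\xi_0:\ zf'\cos\Phi,\qquad X_0\xi_j:\ -\theta_jzg'\sin\Phi,$$

$$X_i\xi_0+\xi_i:\ -\theta_i(czf+g)\sin\Phi,\qquad X_i\xi_j-\delta_{ij}\xi_0:\ -(cz\theta_i\theta_jg+\delta_{ij}f)\cos\Phi.$$

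After integration in $\varphi$ and $\theta$, the form $v\mapsto\mathbb E\|\nabla_v\xi\|^2$ is diagonal in the frame $(X_a)$, and its horizontal entries are equal. Its vertical entry is $\mathcal I[(zf')^2+(zg')^2]=b$. Its horizontal entries sum to

$$\mathcal I\big[c^2z^2(f^2+g^2)+4czfg+g^2+kf^2\big]=2bc-4bc+2k.$$

Each of them is therefore $2-4b/(k+bd)$, which equals $b$ by (8). Hence $\mathbb E\|\nabla_v\xi\|^2=\Lambda_d\|v\|^2$ at every point and in every direction. □

### B.5 Proof of Claim 5

Since $\beta_{\rm fun}=0$, Lemma 1 gives $\Lambda^*\ge\beta_{\rm vec}$.

Let $\xi$ be a nonzero centred Gaussian element of the bottom eigenspace of $\nabla^*\nabla$, with invariant law. Its pointwise covariance and the form $v\mapsto\mathbb E\|\nabla_v\xi\|^2$ are invariant, so both are constant multiples of the metric. Scale $\xi$ so that the first multiple is 1. Integrating over $\mathcal M$ shows that the second is $\beta_{\rm vec}$. Thus $\Lambda^*=\beta_{\rm vec}$.

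The operator $\nabla^*\nabla=\Delta_1-\kappa$ preserves the splitting into gradient fields and divergence-free fields. Its least eigenvalue on gradient fields is $\beta_1-\kappa$. For divergence-free $Y$, the Bochner-Yano identity reads

$$\int\|\nabla Y\|_{\rm F}^2=\kappa\int\|Y\|^2+2\int\|\mathrm{sym}\,\nabla Y\|_{\rm F}^2.$$

The least eigenvalue on these fields is therefore $\kappa$, attained by Killing fields.

On the sphere, $\kappa=d-1$ and $\beta_1=d$, and gradients of linear functions are bottom eigenfields. On the Grassmann manifold, $\kappa=m-2$ and $\beta_1=2m$ (James & Constantine, 1974), so Killing fields are bottom eigenfields. The two stated samplers are invariant Gaussian fields of these kinds, with identity covariance. □

### B.6 Proof of Theorem 6

Put $k=m-r\ge2$ and $s=(r-1)/2$. Write tangent vectors as $W\Omega+K$, with $\Omega$ skew and $W^TK=0$. Let $u_1,\dots,u_k$ be the columns of $W_\perp$. Sums over $U$ run over the $rk$ orthonormal tangent vectors $U=u_ae_i^T$. Direct calculation gives

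$$\sum_U\|\mathrm{skew}(U^TK)\|^2=s\|K\|^2,\quad\sum_U\|\mathrm{sym}(U^TK)\|^2=(s+1)\|K\|^2,\quad\sum_U\|U\Omega\|^2=k\|\Omega\|^2.\tag{13}$$

**Upper bound.** The projection sampler is the gradient of $\langle A,\cdot\rangle$. Its Hessian at $(V,V')$ is $-\langle A,W\,\mathrm{sym}(V^TV')\rangle$. Hence

$$\mathbb E\|\nabla_V\xi\|^2=\sum_{V'}\|\mathrm{sym}(V^TV')\|^2,$$

where $V'$ runs over an orthonormal tangent basis. Let $V=W\Omega+K$. The vectors $V'=U$ contribute $(s+1)\|K\|^2$. The vectors $V'=W\Omega'$ contribute at most $\sum_{\Omega'}\|\Omega\Omega'\|^2=s\|\Omega\|^2$. Thus $\Lambda(\xi)=s+1$.

**Lower bound.** From here on, norms are $L^2$ norms for the uniform probability measure. We prove that every smooth field $Y=W\Omega+K$ satisfies

$$\mathcal E(Y):=\sum_U\|\nabla_UY\|^2\ge(s+1)\|K\|^2.\tag{14}$$

For a sampler, $\mathbb E\|K\|^2=rk$ and $\mathbb E\,\mathcal E(\xi)\le rk\Lambda$. So (14) implies the theorem.

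Lift to $O(m)=\{[W,W_\perp]\}$. Each $U=u_ae_i^T$ becomes a left-invariant derivation $D_U$, with $D_Uw_i=u_a$ and $D_Uu_a=-w_i$. Put $\nabla_U^\perp K=(I-WW^T)D_UK$. Differentiating $W^TK=0$ and projecting $D_UY$ gives

$$\nabla_UY=W\big(D_U\Omega-\mathrm{skew}(U^TK)\big)+\big(U\Omega+\nabla_U^\perp K\big).$$

The function $D_U\langle U\Omega,K\rangle=\langle D_U\Omega,U^TK\rangle+\langle U\Omega,\nabla_U^\perp K\rangle$ has integral zero. Together with (13), this yields

$$\mathcal E(Y)=\|D\Omega\|^2+k\|\Omega\|^2+\|\nabla^\perp K\|^2+s\|K\|^2-\mathcal C,\tag{15}$$

where the norms of derivatives include the sum over $U$, and

$$\mathcal C=4\sum_U\int\langle D_U\Omega,\mathrm{skew}(U^TK)\rangle\le4\sqrt s\,\|D\Omega\|\,\|K\|.$$

Both sides of (14) are invariant under the left action of $O(m)$. It therefore suffices to treat one isotypic component $\mu$ at a time.

For the right action, $-\sum_UD_U^2=C_m-C_r-C_k$. The entries of $\Omega$ are $O(k)$-invariant, and the entries of $W_\perp^TK$ are of standard $O(k)$-type. Also $D_U(W_\perp^TK)=W_\perp^T\nabla_U^\perp K$.

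*Case $\mu=(1)$.* The entries of $\Omega$ are linear in $W$, and those of $W_\perp^TK$ are linear in $W_\perp$. By (7),

$$\|D\Omega\|^2=k\|\Omega\|^2,\qquad\|\nabla^\perp K\|^2=r\|K\|^2=(2s+1)\|K\|^2.$$

Substituting these and $\mathcal C\le2\|D\Omega\|^2+2s\|K\|^2$ into (15) proves (14).

*Case $\mu\ne(1)$.* We claim that $\|\nabla^\perp K\|^2\ge(m-2)\|K\|^2$. Suppose that the $O(r)\times O(k)$-module $V_\pi\otimes\mathbb R^k$ occurs in $V_\mu$. The branching rule of Appendix A.4 has three consequences:

- The partition $\pi$ is contained in $\mu$.
- We have $\pi\ne\mu$, since the $O(r)$-type $\mu$ occurs at most once while $k\ge2$.
- The partition $\mu$ has at most $r+1$ rows, since the $O(k)$-type $(1)$ is reached in $r$ branching steps.

By (7), the eigenvalue of $C_m-C_r-C_k$ on this module is

$$k|\pi|-(k-1)+\sum_{(i,j)\in\mu\setminus\pi}\big(m-1+2(j-i)\big).$$

Every summand is at least $m-1-2r\ge0$. Some box of $\mu\setminus\pi$ lies in a row $i\le|\pi|+1$, so the eigenvalue is at least $r+(k-2)|\pi|$. This is at least $m-2$ when $|\pi|\ge1$. If $\pi$ is empty, then $\mu$ contains the box $(1,1)$ and one of $(1,2)$ and $(2,1)$. The eigenvalue is then at least $r+m-3\ge m-2$. This proves the claim.

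Finally, $m-2\ge2r-1=4s+1$. Substituting the claim and $\mathcal C\le\|D\Omega\|^2+4s\|K\|^2$ into (15) proves (14). □

### B.7 Proofs of Section 5

#### B.7.1 Proof of Claim 7

The cross-covariance of the noise fields of clients $i$ and $j$ in (2) is $\sigma^2\Sigma_{ij}$ times the covariance of $\xi$, where

$$\Sigma=I-\frac1n\mathbf 1\mathbf 1^T+\frac1{n^2}\mathbf 1\mathbf 1^T.$$

Since $(\Sigma^{-1})_{ii}=2-1/n\le2$, we have $\Sigma\succeq\frac12e_ie_i^T$.

Suppose that the changed record belongs to client $i$. In law, the joint noise is then the sum of an $\mathcal N_{w_i}(0,\sigma^2/2)$ vector in position $i$ and an independent Gaussian vector. For this pair of datasets, the release is a common post-processing of the tangent Gaussian mechanism with variance $\sigma^2/2$. □

#### B.7.2 Proof of Theorem 8

Put $\eta_i=\mathrm{PT}^{w_i\to\bar w}\xi(w_i)$, $\bar\eta=\frac1n\sum_i\eta_i$ and $\mathcal V=\frac1n\sum_i\mathbb E\|\eta_i-\bar\eta\|^2$. Then $\mathbb E\|\bar\eta\|^2=d-\mathcal V$, and the mean squared error equals

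$$\frac{\sigma^2}{n^2}\sum_{i,j}\Sigma_{ij}\,\mathbb E\langle\eta_i,\eta_j\rangle=\frac{\sigma^2}{n^2}\big(n\mathcal V+\mathbb E\|\bar\eta\|^2\big)=\frac{\sigma^2}{n^2}\big(d+(n-1)\mathcal V\big).$$

By (1),

$$\mathcal V\le\frac1n\sum_i\mathbb E\|\eta_i-\xi(\bar w)\|^2\le\Lambda(\xi)D^2.$$

For sharpness, place half of the clients at each end of a short geodesic of length $2D$ with midpoint $\bar w$. Then $4\mathcal V$ is the left side of (1) for this geodesic. By Remark 1, the supremum of $\mathcal V/D^2$ is $\Lambda(\xi)$. □

#### B.7.3 Proof of Theorem 9

Define, almost everywhere,

$$\omega(u,v,v')=\mathbb E\big[\langle\nabla_u\xi,v\rangle\langle\xi,v'\rangle\big].$$

We first show that $\omega=0$. Because the pointwise covariance is the identity, $\omega$ is skew in its last two arguments. For a gradient field it is also symmetric in its first two arguments, and so it vanishes.

For an invariant covariance, let $w_t=\mathrm{Exp}_w(tu)$. The geodesic symmetry at $w$ shows that $\mathbb E[\mathrm{PT}^{w_t\to w}\xi(w_t)\otimes\xi(w)]$ is even in $t$. Its derivative at 0 is $\omega(u,\cdot,\cdot)$, which again vanishes.

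**Hyperbolic space.** By (9), $\omega=0$ gives $\mathbb E[(X_i\xi_0+\xi_i)\xi_i]=0$. Thus $t=1$ in (11), which becomes $(\Lambda-k)(\Lambda+1)\ge0$. Hence $\Lambda\ge d-1$.

**SPD manifold.** Apply (4) to $\phi=\langle\xi,Y\rangle$ and $\psi=\langle\xi,Y'\rangle$, for smooth fields $Y,Y'$. Since $\omega=0$, the terms with derivatives of both $Y$ and $Y'$ cancel. What remains is the Gauss equation for the curvature tensor $R$:

$$\langle R(U,V)Y,Y'\rangle=\mathbb E\big[\langle\nabla_V\xi,Y\rangle\langle\nabla_U\xi,Y'\rangle-\langle\nabla_U\xi,Y\rangle\langle\nabla_V\xi,Y'\rangle\big].$$

Take a point where this identity and (3) hold, and move it to $I$ by an isometry. Let $(E_a)$ be an orthonormal basis of the traceless symmetric matrices, and put $R_{ab}=R(E_a,E_b)$. Contracting the Gauss equation with $R_{ab}$ gives

$$\sum_{a,b}\|R_{ab}\|_{\rm F}^2=2\sum_{a,b}\mathbb E\langle R_{ab}\nabla_{E_b}\xi,\nabla_{E_a}\xi\rangle.\tag{16}$$

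Let $Z$ run over an orthonormal basis of the skew matrices, and let $\tau_Z=[Z,\cdot]$ act on symmetric matrices. The formula $R(U,V)Y=-\frac14[[U,V],Y]$ gives

$$R_{ab}=-\frac14\sum_Z(\tau_Z)_{ab}\,\tau_Z.$$

By the computation in B.3, $\langle\tau_Z,\tau_{Z'}\rangle_{\rm F}=(m+2)\delta_{ZZ'}$. The left side of (16) therefore equals $\frac1{16}(m+2)^2\binom m2$.

The right side of (16) equals $\frac12\mathbb E\langle\mathcal T\Xi,\Xi\rangle$, where

$$\mathcal T=-\sum_Z\tau_Z\otimes\tau_Z,\qquad\Xi=\sum_aE_a\otimes\nabla_{E_a}\xi.$$

The operator $\mathcal T$ vanishes when the second factor is a multiple of $I$. On $V_{(2)}\otimes V_{(2)}$ it equals $\frac14(C_m-4m)$. The largest value of $C_m$ there is $4(m+2)$, attained on $V_{(4)}$, so $\mathcal T\preceq2I$. By (3),

$$\frac{(m+2)^2}{16}\binom m2\le\mathbb E\|\Xi\|^2\le\frac{(m-1)(m+2)}2\,\Lambda.$$

This is $\Lambda\ge m(m+2)/16$. □
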